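# Convergence of Alternating Projection Method for Nonconvex Sets Beyond the Three-Point Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Li proved that a bounded alternating projection sequence between closed semi-algebraic sets converges if one set has the three-point property and the other has the local contraction property. We show that both properties may fail by arbitrary summable errors. The sets need not intersect, and the iterates may travel an infinite distance. Summability is the exact threshold: every nonsummable error sequence admits a divergent example. We also construct disjoint compact semi-algebraic sets whose projections onto each other are single-valued and Lipschitz, yet whose iterates accumulate on a circle. Such behavior is exceptional. After a generic translation of one of any two closed semi-algebraic sets, every bounded sequence of iterates converges, with no regularity assumption.

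## 1. Introduction

Let $X,Y\subset\mathbb R^n$ be nonempty closed semi-algebraic sets, and consider
$$\operatorname*{minimize}_{x\in X,\ y\in Y}\ g(x,y)=\|x-y\|^2 .$$
Starting from $y_0\in Y$, the *alternating projection method* computes
$$x_{k+1}\in P_X(y_k),\qquad y_{k+1}\in P_Y(x_{k+1}),\tag{1}$$
where $P_X,P_Y$ are the nearest point maps and ties are broken arbitrarily. We ask when the whole sequence $z_k=(x_k,y_k)$ converges. Our main concern is the case where $\|x_k-y_k\|$ has a positive limit, as often happens in frame design [1].

### 1.1 Previous related work

For intersecting sets, Drusvyatskiy, Ioffe and Lewis [2] proved local linear convergence under transversality. They also showed that transversality holds for almost all translates of semi-algebraic sets. Noll and Rondepierre [3] treated tangential intersections under Hölder regularity.

Less is known for a positive gap. Tropp et al. [1] obtained subsequence convergence from uniqueness of the projections. Attouch et al. [4] proved convergence after adding proximal terms, which changes the method. Zhu and Li [5, Theorem 1] proved convergence of (1) under the three-point and local contraction properties. Noll [6] then derived the three-point inequality for consecutive iterates from an angle condition and Hölder regularity, and deduced convergence of the iterates in the regular set.

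The proofs in [3–6] combine sufficient decrease with the Kurdyka–Łojasiewicz (KL) inequality to bound the length of a path. On the negative side, Bauschke and Noll [7] found iterates that accumulate on a circle, but their sets are not semi-algebraic.

### 1.2 Outline and our contributions

- In Section 2 we prove convergence under Assumption 1 (Theorem 1). It is strictly weaker than the hypothesis of [5] and covers paths of infinite length. We also give rates (Theorem 2) and a geometric criterion that asks no regularity of $X$ or $Y$ (Corollary 1).
- In Section 3.1 we show that, for a generic translate of $Y$, boundedness alone implies convergence, whatever the initial point and the limiting gap (Theorem 3).
- In Section 3.2 we show that summability in Assumption 1 is sharp, and that unique Lipschitz projections do not ensure convergence (Theorem 4).

## 2. Convergence analysis for the alternating projection method

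Write $d_X,d_Y$ for the distance functions and $g_k=g(z_k)$. By (1),
$$g_{k+1}\le g(x_{k+1},y_k)=d_X(y_k)^2\le g_k=d_Y(x_k)^2 .$$
We set
$$g^\star=\lim_k g_k,\qquad \varepsilon_k=g_k-g^\star,\qquad \delta_k=g_k-g_{k+1}.$$
Let $f$ equal $g$ on $X\times Y$ and $+\infty$ elsewhere. Its limiting subdifferential is
$$\partial f(x,y)=\big(2(x-y)+N_X(x)\big)\times\big(2(y-x)+N_Y(y)\big),$$
where $N_X,N_Y$ are the limiting normal cones. A point $z$ is *critical* if $0\in\partial f(z)$. The letter $C$ denotes constants that may change from line to line.

**Assumption 1.** The sequence $\{z_k\}$ is bounded. There are $\alpha>0$ and numbers $e_k\ge0$ with $\sum_k e_k<\infty$ such that, for all sufficiently large $i,j$,
$$\alpha\|z_{i+1}-z_i\|^2\le e_i+e_{i+1},\tag{2}$$
$$\alpha\|z_i-z_j\|^2\le 2\langle x_i-x_j,\,y_i-y_j\rangle+e_i+e_j.\tag{3}$$

**Remark 1.** Every sequence (1) satisfies
$$2\langle x_i-x_j,y_i-y_j\rangle=[g(x_i,y_j)-g_i]+[g(x_j,y_i)-g_j],\tag{4}$$
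and both brackets are nonnegative. Thus (3) asks that this monotonicity be strong up to summable errors. It also follows that a constant factor in front of the $e_k$ can be absorbed into $\alpha$.

### 2.1 Scope of Assumption 1 and proof highlight

**Proposition 1.** *A bounded sequence (1) satisfies Assumption 1 in each of the following cases. Here $a,b>0$, and the inequalities are required for all large $i,j$.*

*(a) For some summable $\eta_k\ge0$,*
$$a\|y_i-y_j\|^2+g_i\le g(x_i,y_j)+\eta_i+\eta_j,$$
$$\|x_{i+1}-x_{j+1}\|^2\le b\|y_i-y_j\|^2+\eta_i+\eta_j .$$
*One can take $e_k=\delta_{k-1}+\eta_{k-1}+\eta_k$.*

*(b) The three-point inequalities hold relative to the limit value:*
$$a\|y_j-y_i\|^2+g^\star\le g(x_i,y_j),\qquad a\|x_j-x_{i+1}\|^2+g^\star\le g(x_j,y_i).$$
*One can take $e_k=\varepsilon_k$.*

*(c) For some vector $w$, the numbers $e_k=\|x_k-y_k-w\|^2+\|x_{k+1}-y_k-w\|^2$ are summable.*

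*Proof.* (a) Taking $(i,j)=(k,k-1)$ gives $\|y_k-y_{k-1}\|^2+\|x_{k+1}-x_k\|^2\le Ce_k$, hence (2). Adding the first inequality for $(i,j)$ and $(j,i)$ and using (4) gives
$$a\|y_i-y_j\|^2\le\langle x_i-x_j,y_i-y_j\rangle+e_i+e_j.$$
Passing through $x_{i+1}$ and $x_{j+1}$ gives $\|x_i-x_j\|^2\le3b\|y_i-y_j\|^2+C(e_i+e_j)$. These two bounds imply (3).

(b) Lemma 1 below shows that $\sum\varepsilon_k<\infty$. The hypotheses bound both $a\|y_{k+1}-y_k\|^2$ and $a\|x_{k+1}-x_k\|^2$ by $\varepsilon_k$. With (4), they then give
$$\tfrac a2\|z_i-z_j\|^2\le2\langle x_i-x_j,y_i-y_j\rangle+2\varepsilon_i+\varepsilon_j .$$

(c) The triangle inequality gives (2). For (3), use
$$\|z_i-z_j\|^2=2\langle x_i-x_j,y_i-y_j\rangle+\|(x_i-y_i)-(x_j-y_j)\|^2.\qquad\square$$

**Remark 2.** The hypothesis of [5] implies (a) with $\eta_k=0$. Its contraction property is imposed only when $\|y_i-y_j\|$ is small, but boundedness extends it to all pairs with a larger $b$.

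In case (a), the usual KL length estimate would need $\sum\sqrt{\eta_k}<\infty$. We bound the diameter of the path instead, in three steps.

1. The excess values $\varepsilon_k$ are summable for every bounded sequence.
2. Up to summable errors, the steps are orthogonal to the strata of a suitable stratification, with respect to the indefinite form in (3).
3. A path with this property and (3) has squared diameter at most a constant times the sum of the errors.

Lai and Song [8] used Lipschitz stratifications and quasiconvex cells to bound the diameter of subgradient sequences. We use the same two tools in a different argument. The deletion of points in the proof of Lemma 2 is inspired by Young [9].

### 2.2 Convergence to a critical value

Let $\{z_k\}$ be bounded, with set of cluster points $\mathcal L$. By continuity, every $(x,y)\in\mathcal L$ satisfies $g(x,y)=d_X(y)^2=d_Y(x)^2=g^\star$. Hence $x\in P_X(y)$ and $y\in P_Y(x)$, so $(x,y)$ is critical.

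The KL inequality [10] and compactness of $\mathcal L$ give $\theta\in[\frac12,1)$ such that
$$|f(z)-g^\star|^\theta\le C\operatorname{dist}(0,\partial f(z))\quad\text{for all } z\in X\times Y\text{ near }\mathcal L.\tag{5}$$
The next lemma does not use Assumption 1. Its use of Ekeland's principle is related to the slope argument of [2].

**Lemma 1.** *For every bounded sequence (1) and all large $k$,*
$$\varepsilon_k^\theta\le C\sqrt{\delta_k},\qquad \sum_{i\ge k}\sqrt{\delta_i}\le C\varepsilon_k^{1-\theta},\qquad\sum_{i\ge k}\varepsilon_i\le C\varepsilon_k^{2-2\theta}.$$

*Proof.* The point $x_k$ minimizes $g(\cdot,y_k)$ on $X$ up to $\delta_k$. Ekeland's principle gives $x'\in X$ and $\xi\in2(x'-y_k)+N_X(x')$ with $\|x'-x_k\|\le\sqrt{\delta_k}$ and $\|\xi\|\le\sqrt{\delta_k}$. If $\delta_k=0$, take $x'=x_k$.

Since $x_k-y_k\in N_Y(y_k)$, we have $(\xi,2(x_k-x'))\in\partial f(x',y_k)$. Also $f(x',y_k)\ge d_X(y_k)^2\ge g_{k+1}$. So (5) gives $\varepsilon_{k+1}^\theta\le C\sqrt{\delta_k}$ for large $k$. The first claim follows from $\varepsilon_k^\theta\le\varepsilon_{k+1}^\theta+\delta_k^\theta$ and $\theta\ge\frac12$.

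When $\varepsilon_i>0$, the first claim yields
$$\sqrt{\delta_i}\le C\delta_i\varepsilon_i^{-\theta}\le C\int_{\varepsilon_{i+1}}^{\varepsilon_i}t^{-\theta}dt,\qquad 
\varepsilon_i\le C\delta_i\varepsilon_i^{1-2\theta}\le C\int_{\varepsilon_{i+1}}^{\varepsilon_i}t^{1-2\theta}dt .$$
Summing proves the other two claims. $\square$

### 2.3 Convergence to a critical point

We need two known results.

**Lipschitz stratification** (Parusiński [11]; [12, Proposition 1.5]). Let $Z\subset\mathbb R^N$ be compact and semi-algebraic, with finitely many prescribed compact semi-algebraic subsets. There are compact subanalytic sets $S^0\subset\dots\subset S^d=Z$ with the following properties.

- $S^0$ is finite, and each $S^j\setminus S^{j-1}$ is empty or a $j$-dimensional $C^1$ manifold. The connected components of these sets are the *strata*. Each prescribed subset is a union of strata.
- Call a vector field $W$ *tangent* if $W(p)$ always lies in the tangent space $T_p$ of the stratum through $p$. Let $V$ be compact with $S^{j-1}\subset V\subset S^j$. Every Lipschitz tangent field $W$ on $V$ extends to a tangent field on $S^j$ with Lipschitz constant at most $C(\operatorname{Lip}W+\sup\|W\|)$. The constant $C$ depends only on the stratification.

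**Quasiconvex decomposition** (Kurdyka [13]). Every bounded subanalytic set is a finite union of sets $A$ that are *$M$-quasiconvex* for some $M$. This means that any $p,p'\in A$ are joined in $A$ by an arc of length at most $M\|p-p'\|$.

We always include a singleton among the prescribed subsets, so $S^0\ne\emptyset$. Tangent fields vanish on $S^0$, and hence $\sup\|W\|\le\operatorname{diam}(Z)\operatorname{Lip}W$.

Let $j\ge1$, $p\in S^j\setminus S^{j-1}$ and $\xi\in T_p$. Take the field equal to $0$ on $S^{j-1}$ and to $\xi$ at $p$, and extend it successively to $S^j,\dots,S^d$. This gives a tangent field $W$ on $Z$ with
$$W(p)=\xi,\qquad \operatorname{Lip}W\le C_0\|\xi\|/\operatorname{dist}(p,S^{j-1}).\tag{6}$$

Fix $\alpha>0$ and a bilinear form $B$ on $\mathbb R^N$ with $|B(u,u')|\le\|u\|\|u'\|$. It may be indefinite or degenerate. For $u,u'\in Z$ define
$$\nu(u,u')=\sup\{|B(u'-u,W(u))|:\ W\text{ tangent on }Z,\ \operatorname{Lip}W\le1\},$$
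$$Q(u,u')=\nu(u,u')+\|u'-u\|^2 .$$
Splitting $u''-u$ at $u'$ and comparing $W(u)$ with $W(u')$ gives
$$\nu(u,u'')\le\nu(u,u')+\nu(u',u'')+\|u'-u\|\,\|u''-u'\|,\tag{7}$$
and consequently
$$Q(u,u'')\le3Q(u,u')+3Q(u',u'').\tag{8}$$

A *chain* is a finite sequence $u_0,\dots,u_m\in Z$ with weights $e_k\ge0$ such that
$$\alpha\|u_i-u_l\|^2\le B(u_i-u_l,u_i-u_l)+e_i+e_l\quad\text{for all }i,l.\tag{9}$$
Every subsequence of a chain is a chain.

**Lemma 2.** *There is a constant $C$ such that every chain, of any length $m$, satisfies*
$$Q(u_0,u_m)\le C\Big(\sum_{k=0}^m e_k+\sum_{k=1}^mQ(u_{k-1},u_k)\Big).$$

*Proof.* For nonempty $A\subset Z$, define the *$A$-cost* of a chain by
$$E=\sum_{k=0}^m s_k^2+\sum_{k=1}^mQ(u_{k-1},u_k),\qquad s_k=\big(e_k+\operatorname{dist}(u_k,A)^2\big)^{1/2}.$$
Write $E[i,l]$ for the cost of $u_i,\dots,u_l$. Call $A$ *good* if there is a constant $C$ with $Q(u_0,u_m)\le CE$ for every chain in $Z$. We must show that $Z$ is good.

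*Step 1: the union $A$ of two good sets $A_1,A_2$ is good.* Let
$$I=\{k:\operatorname{dist}(u_k,A_1)\le\operatorname{dist}(u_k,A_2)\}.$$
If no element of $I$ lies strictly between $i$ and $l$, then
$$Q(u_i,u_l)\le CE[i,l].\tag{10}$$
This is trivial for $l\le i+1$. Otherwise, apply the goodness of $A_2$ to $u_{i+1},\dots,u_{l-1}$ and attach the two end steps by (8).

If $I$ is empty, (10) finishes this step. If not, (10) shows that the subchain indexed by $I$ has $A_1$-cost at most $CE$. Hence $Q(u_{\min I},u_{\max I})\le CE$. Attach the initial and final pieces by (10) and (8).

*Step 2: $S^0$ is good.* For $p\in S^0$, tangent fields vanish at $p$, so $\nu(u_0,u_m)\le\|u_m-u_0\|\|u_0-p\|$. Thus $Q(u_0,u_m)\le C(\|u_0-p\|^2+\|u_m-p\|^2)$, and $\{p\}$ is good. Now apply Step 1.

We proceed by induction on $j$. By Step 1 and the quasiconvex decomposition, it suffices to prove that an $M$-quasiconvex set $A\subset S^j\setminus S^{j-1}$ is good whenever $S^{j-1}$ is good. Fix such an $A$ and put $D(u)=\operatorname{dist}(u,S^{j-1})$.

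*Step 3: two nearby points.* We claim that there are $\kappa\in(0,\frac12]$ and $C_1$ such that, whenever $D(u_i)>0$ and $\|u_l-u_i\|\le4\kappa D(u_i)$,
$$\|u_l-u_i\|\le C_1\big(\nu(u_i,u_l)/D(u_i)+s_i+s_l\big).\tag{11}$$

Put $h=u_l-u_i$, $\ell=\|h\|$ and $D=D(u_i)$. Taking $C_1\ge1/\kappa$, we may assume $s_i+s_l<\kappa\ell$. Choose $p,p'\in A$ with $\|p-u_i\|+\|p'-u_l\|\le\kappa\ell$. Join them in $A$ by a unit-speed arc $\gamma$ of length at most $2M\ell$. If $\kappa\le1/(16M+8)$, then $D(\gamma(t))\ge D/2$ along the arc.

For almost every $t$, apply (6) to the vector $\gamma'(t)\in T_{\gamma(t)}$ and evaluate the resulting field at $p$. This gives $\operatorname{dist}(\gamma'(t),T_p)\le4C_0M\ell/D$. Integrating,
$$\operatorname{dist}(p'-p,T_p)\le8C_0M^2\ell^2/D\le32C_0M^2\kappa\ell .$$

Let $\xi$ be the orthogonal projection of $h$ onto $T_p$, and take $W$ from (6). Then $\operatorname{Lip}W\le2C_0\ell/D$, and
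$$\|h-W(u_i)\|\le\|h-\xi\|+\|W(p)-W(u_i)\|\le C_2\kappa\ell,$$
where $C_2=1+32C_0M^2+8C_0$ does not depend on $\kappa$. By (9),
$$\alpha\ell^2\le B(h,h)+\kappa^2\ell^2\le\frac{2C_0\ell}{D}\,\nu(u_i,u_l)+(C_2\kappa+\kappa^2)\ell^2 .$$
Choosing $\kappa$ so small that also $C_2\kappa+\kappa^2\le\alpha/2$ proves (11).

*Step 4: chains in a small ball.* Suppose that $D=D(u_0)>0$ and $\|u_k-u_0\|\le\kappa D$ for all $k$. We claim that $Q(u_0,u_m)\le CE$.

Put $K=8C_1$. As long as some interior point $u_k$ is within distance $Ks_k$ of both its current neighbors, delete one such point. By (7), each deletion increases the sum of $\nu$ over consecutive pairs by at most $K^2s_k^2$. When the process stops, this sum is at most $(1+K^2)E$.

Let $\Lambda$ be the length of the remaining polygonal path. Each remaining interior point $u_k$ has an adjacent edge longer than $Ks_k$. So the sum of these $s_k$ is at most $2\Lambda/K$.

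Every remaining edge satisfies the hypothesis of (11), because its length is at most $2\kappa D$ and $D(u_k)\ge D/2$ for all $k$. Summing (11) gives
$$\Lambda\le 2C_1(1+K^2)E/D+C_1(s_0+s_m)+\Lambda/2 .$$
Therefore $\Lambda\le C(E/D+\sqrt E)$.

Let $\rho=\min\{\Lambda,D\}$. All remaining points lie within distance $\rho$ of $u_0$. If $E\le D^2$, then $\rho\Lambda\le\Lambda^2\le CE$. If $E>D^2$, then $\rho\Lambda\le D\Lambda\le CE$. Iterating (7) along the remaining path, with first point $u_0$, gives
$$\nu(u_0,u_m)\le(1+K^2)E+\rho\Lambda.$$
Since also $\|u_m-u_0\|^2\le\rho\Lambda$, the claim follows.

*Step 5: arbitrary chains.* Set $k_0=0$. While $k_r<m$, let $k_{r+1}$ be the first $k>k_r$ with
$$\|u_k-u_{k_r}\|\ge\kappa D(u_{k_r}),\tag{12}$$
or $m$ if there is no such $k$. Suppose this ends at $k_q=m$. Put $E_r=E[k_r,k_{r+1}]$, so that $\sum_rE_r\le2E$. We have
$$Q(u_{k_r},u_{k_{r+1}})\le CE_r.\tag{13}$$
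This is trivial if $k_{r+1}=k_r+1$. Otherwise $D(u_{k_r})>0$, Step 4 applies up to index $k_{r+1}-1$, and (8) attaches the last step.

If $q\le1$, we are done. Otherwise (12) holds at $k=k_{r+1}$ for each $r\le q-2$. For these $r$, (13) gives
$$\max\{D(u_{k_r}),D(u_{k_{r+1}})\}\le(1+\kappa^{-1})\|u_{k_{r+1}}-u_{k_r}\|\le C\sqrt{E_r}.$$
Hence the chain $u_{k_0},\dots,u_{k_{q-1}}$ has $S^{j-1}$-cost at most $CE$. Since $S^{j-1}$ is good, $Q(u_0,u_{k_{q-1}})\le CE$. Attaching the last block by (13) and (8) shows that $A$ is good. $\square$

**Theorem 1.** *Under Assumption 1, the sequence $\{z_k\}$ converges to a critical point $z^\star=(x^\star,y^\star)$ of $f$, with $x^\star\in P_X(y^\star)$ and $y^\star\in P_Y(x^\star)$. For all large $k$,*
$$\|z_k-z^\star\|^2\le C\Big(\varepsilon_k^{2-2\theta}+\sum_{i\ge k}e_i\Big).\tag{14}$$

*Proof.* Let $\mathbb B\subset\mathbb R^{2n}$ be a closed ball containing the iterates. Define
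$$Z_1=\{(x,\,y,\,d_Y(x)^2-g^\star,\,d_X(y)^2-g^\star):(x,y)\in\mathbb B\cap(X\times Y)\}$$
and $Z_2=\mathbb B\times\{(0,0)\}$. Take a Lipschitz stratification of $Z=Z_1\cup Z_2$ with $Z_1$ and $Z_2$ prescribed. Write points as $u=(x,y,a,b)$ and set
$$B(u,u')=\langle x,y'\rangle+\langle y,x'\rangle .$$

Let $u_k=(x_k,y_k,a_k,b_k)$ be the point of $Z_1$ above $z_k$. Then $0\le b_k\le a_k=\varepsilon_k$. Squared distance functions are Lipschitz on bounded sets, so $\|u_i-u_j\|\le C\|z_i-z_j\|$. By (3), after decreasing $\alpha$, every sufficiently late segment of $\{u_k\}$ is a chain.

Let $W=(W_x,W_y,W_a,W_b)$ be tangent with $\operatorname{Lip}W\le1$. Its last two components vanish on $Z_2$. Comparing $u_k$ with $(x_k,y_k,0,0)$ gives
$$|W_a(u_k)|\le2\varepsilon_k,\qquad |W_b(u_k)|\le2\varepsilon_k.\tag{15}$$

The stratum through $u_k$ lies in $Z_1$. Choose a $C^1$ curve $(x(t),y(t),a(t),b(t))$ in it that passes through $u_k$ at $t=0$ with velocity $W(u_k)$. By (1), each of the four functions
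$$g(x_k,y(t)),\quad g(x_{k+1},y(t))-b(t),\quad g(x(t),y_{k-1}),\quad g(x(t),y_k)-a(t)$$
has a minimum at $t=0$. Differentiating and subtracting in pairs gives
$$2\langle x_k-x_{k+1},W_y(u_k)\rangle=W_b(u_k),\qquad 2\langle y_{k-1}-y_k,W_x(u_k)\rangle=W_a(u_k).$$
Using the second identity at index $k+1$, we obtain
$$B(u_{k+1}-u_k,W(u_k))=-\tfrac12W_b(u_k)-\tfrac12W_a(u_{k+1})+\langle y_{k+1}-y_k,\,W_x(u_k)-W_x(u_{k+1})\rangle .$$
By (15) and (2),
$$Q(u_k,u_{k+1})\le2\varepsilon_k+2\|u_{k+1}-u_k\|^2\le C(\varepsilon_k+e_k+e_{k+1}).$$

Lemma 2 now gives $\|z_l-z_k\|^2\le C\sum_{i=k}^l(\varepsilon_i+e_i)$ for large $k\le l$. By Lemma 1, the sequence is Cauchy and (14) holds. The properties of the limit were shown in Section 2.2. $\square$

### 2.4 Convergence rate

**Theorem 2.** *Suppose Assumption 1 holds with $e_k=O(\varepsilon_{k-1})$. If $\theta=\frac12$, then $\|z_k-z^\star\|=O(\rho^k)$ for some $\rho<1$. If $\theta>\frac12$, then*
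$$\|z_k-z^\star\|=O\big(k^{-(1-\theta)/(2\theta-1)}\big).$$

*Proof.* By (14) and Lemma 1, $\|z_k-z^\star\|\le C\varepsilon_{k-1}^{1-\theta}$. We may assume that all $\varepsilon_k$ are positive. Lemma 1 gives $\varepsilon_{k+1}\le\varepsilon_k-c\,\varepsilon_k^{2\theta}$ for some $c>0$, which settles $\theta=\frac12$. For $\theta>\frac12$, convexity gives $\varepsilon_{k+1}^{1-2\theta}-\varepsilon_k^{1-2\theta}\ge(2\theta-1)c$. Hence $\varepsilon_k=O(k^{-1/(2\theta-1)})$. $\square$

These are the linear and sublinear rates of [5]. They now also hold in the following setting, where regularity is required only of some supersets of $X$ and $Y$. Recall that the *reach* of a closed set is the supremum of the $R$ such that every point at distance less than $R$ has a unique nearest point in the set.

**Corollary 1.** *Let $X\subset X'$ and $Y\subset Y'$, where $X',Y'$ are closed sets of reach greater than $r=\operatorname{dist}(X',Y')$. Every bounded sequence (1) with $\|x_k-y_k\|\to r$ converges, at the rates of Theorem 2.*

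*Proof.* For large $i$, the distance from $x_i$ to $Y'$ is at least $r$ and stays uniformly below the reach. Let $\pi_i=P_{Y'}(x_i)$. Federer's inequality [14, Theorem 4.8(7)] states that
$$2\langle x_i-\pi_i,y-\pi_i\rangle\le\frac{\|x_i-\pi_i\|\,\|y-\pi_i\|^2}{\operatorname{reach}(Y')}\qquad(y\in Y').$$
So $g(x_i,y)\ge g^\star+a'\|y-\pi_i\|^2$ for a fixed $a'>0$. Apply this to $y_i$ and $y_j$, and use $g_i\le g(x_i,y_j)$. This gives the first inequality of Proposition 1(b) with $a=a'/4$. The second follows in the same way from $X'$. $\square$

For example, $X'$ and $Y'$ may be the closed convex hulls. The choice $X'=Y'=\mathbb R^n$ covers a zero gap.

## 3. Generic convergence and sharpness

### 3.1 Generic translations

**Theorem 3.** *For any nonempty closed semi-algebraic $X,Y\subset\mathbb R^n$ there is a semi-algebraic set $\mathcal N$ of dimension less than $n$ with the following property. For $v\notin\mathcal N$, every bounded alternating projection sequence between $X$ and $Y+v$ satisfies Assumption 1, has finite length, and converges at the rates of Theorem 2.*

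For $z=(x,y)\in X\times Y$, put
$$w=x-y-v,\qquad G=\|w\|^2,\qquad\Gamma=[G-d_X(y+v)^2]+[G-d_Y(x-v)^2].$$
Both brackets are nonnegative. Primes denote the same quantities at a second point $z'$.

**Lemma 3.** *For $v$ outside a semi-algebraic set $\mathcal N$ of dimension less than $n$, and every $R>0$, there is $C$ such that*
$$\|w-w'\|\le C\big(\sqrt\Gamma+\sqrt{\Gamma'}+|G-G'|\big)\tag{16}$$
*for all $z,z'\in X\times Y$ of norm at most $R$.*

*Proof.* Let $\mathcal N_R$ be the set of $v$ for which no $C$ works. These sets increase with $R$. By the Tarski–Seidenberg theorem, they and their union $\mathcal N$ are semi-algebraic. It suffices to show that each $\mathcal N_R$ has empty interior, since then $\mathcal N$ has measure zero.

Suppose $\mathcal N_R$ contains an open ball $U$. Semi-algebraic choice gives bounded semi-algebraic maps $z(v,t),z'(v,t)\in X\times Y$ on $U\times(0,1)$ with
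$$\sqrt\Gamma+\sqrt{\Gamma'}+|G-G'|<t\|w-w'\|.\tag{17}$$

We use Puiseux's theorem with parameters [15]. It implies that, for a bounded semi-algebraic map $\Phi$ on $U\times(0,1)$, there are $v_0\in U$ and an integer $m\ge1$ such that $\Phi(v,t^m)$ extends analytically from $t>0$ to a neighborhood of $(v_0,0)$. Substitute $t^m$ for $t$ and shrink $U$. We may then assume that $z,z'$ are analytic near $\overline U\times[0,t_0]$ and that (17) holds for $0<t\le t_0$.

Fix such a $t$, and fix $v$ in the concentric ball $U'$ of half the radius. The function
$$\psi(\tilde v)=\|x(\tilde v,t)-y(v,t)-v\|^2-d_X(y(v,t)+v)^2$$
is nonnegative on $U$ and satisfies $\psi(v)\le\Gamma$. Its first two derivatives are bounded uniformly in $(v,t)$. Evaluating it at $v-\nabla\psi(v)/L$, for a large fixed $L$, gives $\|\nabla\psi(v)\|^2\le2L\Gamma$. Thus $\|(\partial_vx)^{\mathsf T}w\|\le C\sqrt\Gamma$.

Exchanging the roles of the sets gives $\|(\partial_vy)^{\mathsf T}w\|\le C\sqrt\Gamma$. The total derivative of $G$ along $z(v,t)$ is therefore
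$$\nabla_vG=2(\partial_vx-\partial_vy-I)^{\mathsf T}w=-2w+O(\sqrt\Gamma).$$
The same holds for $G'$. Writing $H(v,t)=G-G'$, we get
$$2\|w-w'\|\le\|\nabla_vH\|+C(\sqrt\Gamma+\sqrt{\Gamma'}).\tag{18}$$

Either $H\equiv0$, or $H=t^qh$ with $h$ analytic and $h(v,0)\ne0$ for some $v\in U'$. In both cases there is $v\in U'$ with $\|\nabla_vH\|\le C|H|$ for small $t$. Then (17) and (18) give $0<\|w-w'\|\le Ct\|w-w'\|$ for all small $t$, a contradiction. $\square$

*Proof of Theorem 3.* Write the iterates as $(x_k,y_k+v)$, and let $\delta_k,\varepsilon_k,\theta$ refer to the translated problem. At both $(x_k,y_k)$ and $(x_{k+1},y_k)$ we have $\Gamma\le\delta_k$. Apply (16) to consecutive members of the list $(x_k,y_k)$, $(x_{k+1},y_k)$, $(x_{k+1},y_{k+1})$. This gives
$$\|x_{k+1}-x_k\|+\|y_{k+1}-y_k\|\le C\big(\sqrt{\delta_k}+\sqrt{\delta_{k+1}}\big).$$
By Lemma 1 the length is finite.

The limit has $\Gamma=0$ and $G=g^\star$. Taking it as $z'$ in (16) verifies Proposition 1(c) with $e_k\le C\varepsilon_k$. So Theorem 2 applies. $\square$

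**Remark 3.** For equiangular tight frames, the convergence result of [5] requires the objective to fall below a fixed threshold. Both constraint sets there are compact semi-algebraic sets of symmetric matrices. By Theorem 3, after a generic and arbitrarily small symmetric translation of one of them, the method converges from every initial point.

### 3.2 Sharpness of Assumption 1

**Theorem 4.**

*(a) There are disjoint compact semi-algebraic sets with the following property. For every sequence $e_k\ge0$ with $\sum e_k=\infty$, some sequence (1) satisfies (2) and (3) but does not converge.*

*(b) There are disjoint compact semi-algebraic sets $X,Y$ such that $P_X$ is single-valued and Lipschitz on $Y$, $P_Y$ is single-valued and Lipschitz on $X$, and some sequence (1) accumulates on a whole circle. This sequence satisfies (2) and (3) with $e_k=1/k$.*

The construction imitates the geometric phase of optics: a small cycle in two variables advances an angle by an amount comparable to the enclosed area.

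*Proof.* **The sets.** Let
$$F(s,t)=(1+t^2/8)(s-t-s^2t)^2+s^4/8,\qquad\varphi(s)=s^2+s^4/8 .$$
Since $F(s,0)=F(0,s)=\varphi(s)$, the polynomial $F(s,t)-\varphi(s)-\varphi(t)$ is divisible by $st$. For $p,q\in[-1,1]$ define
$$c_0(p,q)=\begin{cases}F(|p|,|q|),&pq\ge0,\\ F(|q|,|p|),&pq\le0.\end{cases}$$
For unit complex numbers $\zeta,\omega$ and a fixed $\lambda\in\{0,1\}$, put
$$c=\big|(1+\mathrm ipq)\zeta-(1-\mathrm ipq)\omega\big|^2+\lambda c_0(p,q).$$
The first term vanishes exactly when
$$\omega=\zeta\exp(2\mathrm i\arctan(pq)).\tag{19}$$

Expand $c$ as a polynomial in the positive and negative parts of $p,q$ and the real coordinates of $\zeta,\omega$. This gives
$$c=|\zeta-\omega|^2+\lambda\varphi(p)+\lambda\varphi(q)-2\langle\mathbf a(p,\zeta),\mathbf b(q,\omega)\rangle$$
for some Lipschitz semi-algebraic vector-valued maps $\mathbf a,\mathbf b$. Let $X,Y$ be the images of
$$x(p,\zeta)=\Big(\zeta,\ \mathbf a,\ p,\ 0,\ \sqrt{R+\lambda\varphi(p)-\|\mathbf a\|^2-p^2},\ 0\Big),$$
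$$y(q,\omega)=\Big(\omega,\ \mathbf b,\ 0,\ q,\ 0,\ \sqrt{R+\lambda\varphi(q)-\|\mathbf b\|^2-q^2}\Big),$$
where $R$ is so large that both radicands are at least $1$. These parametrizations are bi-Lipschitz, and $g=2R+c$. Thus $X,Y$ are disjoint, and (1) is alternating minimization of $c$. Each projection enforces (19).

**The error bounds.** Put $\sigma_k=p_k^2+q_k^2$. By (19), $|\zeta_k-\omega_k|\le2|p_k|$ and $|\zeta_{k+1}-\omega_k|\le2|p_{k+1}|$. This gives (2) with errors $\sigma_k$.

Next, the first term of $c$ at $(x_i,y_j)$ is the square of a number at least $|\omega_i-\omega_j|-4|p_i|$. Also $0\le c_0(p,q)\le C(p^2+q^2)$. Hence
$$\|z_i-z_j\|^2\le C\big(|\omega_i-\omega_j|^2+\sigma_i+\sigma_j\big)\le C\big(g(x_i,y_j)-g_i+\sigma_i+\sigma_j\big).$$
By (4), condition (3) also holds with errors $\sigma_k$.

**Part (a).** Take $\lambda=0$. Any choice of the $p_k,q_k$, with phases given by (19), is then a sequence (1). Choose $p_k=q_k=(-1)^ks_k$ with $s_k=\min\{1,\sqrt{e_k}\}$, so that $\sigma_k\le2e_k$.

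Convergence would force $s_k\to0$. But the argument of $\zeta_k$ advances at step $k$ by
$$2\arctan(s_k^2)+2\arctan(s_ks_{k+1}).$$
These increments would tend to zero and have infinite sum. Then $\{\zeta_k\}$ would be dense in the circle, a contradiction.

**Part (b).** Take $\lambda=1$ and put $\tau(s)=s/(1+s^2)$. Let $s\in(0,1]$ and $t\in[0,1]$. Clearly $F(s,t)\ge s^4/8$, with equality only at $t=\tau(s)$.

We claim that $F(t,s)>s^4/8$. This is immediate for $t\ge s$. If $d=s-t>0$, then
$$F(t,s)-s^4/8\ge(d+t^2s)^2-(s^4-t^4)/8>(d+t^2s)^2-s^3d/2 .$$
For $t\ge s/2$, the square is at least $4dt^2s\ge s^3d$. For $t<s/2$, it is at least $d^2\ge s^3d/2$. This proves the claim.

Consequently $c_0(p,\cdot)$ has the unique minimizer $\tau(p)$, and $c_0(\cdot,q)$ has the unique minimizer $-\tau(q)$. This also holds for $p=0$ or $q=0$, where the function to be minimized is $\varphi$. In parameters, the projections are the Lipschitz maps
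$$P_Y:(p,\zeta)\mapsto\big(\tau(p),\ \zeta\exp(2\mathrm i\arctan(p\tau(p)))\big),$$
$$P_X:(q,\omega)\mapsto\big(-\tau(q),\ \omega\exp(2\mathrm i\arctan(q\tau(q)))\big).$$

Start with $q_0\ne0$, and let $t_m$ be the modulus of the real parameter after $m$ projections. Then $t_{m+1}^{-2}=t_m^{-2}+2+t_m^2$, so $t_m^2\asymp1/m$ and $\sigma_k\asymp1/k$. Each projection advances the phase by $2\arctan(t_mt_{m+1})\asymp1/m$. Therefore the cluster points of $\{z_k\}$ form the circle $\{(x(0,\zeta),y(0,\zeta)):|\zeta|=1\}$. $\square$

**Remark 4.** Take $e_k=k^{-2}$ in the construction for part (a). Assumption 1 holds, but both $\{x_k\}$ and $\{y_k\}$ have infinite length. Since $g_k$ is constant, the exact three-point inequality fails for both sets, even on consecutive iterates. Theorem 1 therefore covers sequences to which the convergence results of [5] and [6] do not apply.

## 4. Conclusion

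For closed semi-algebraic sets, the three-point and local contraction properties are needed only up to summable errors, and no larger class of error sequences guarantees convergence. At a positive gap the method can diverge even when its projections are unique and Lipschitz. For any fixed pair of sets, however, bounded divergent sequences occur only for a lower-dimensional set of translations. Assumption 1 is a sufficient condition, and we do not claim that every convergent sequence satisfies it.
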